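\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathcal E}
\newcommand{\Lop}{\mathcal L}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{Optimal Measurement Times for Frequent Noisy Measures of a Linear Gaussian Process by Several Modalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A linear Gaussian process of any dimension is tracked by a Kalman filter with $K$ types of sensors (modalities), each used at a prescribed mean rate. The instants of measure are chosen to minimize the long-run mean of a weighted error variance. The rates and the noise variances are both proportional to a large parameter $n$. Under nondegeneracy assumptions, the optimal cost is $J_\infty+\E/n^2+o(1/n^2)$. The constant $\E$ expresses how closely a monotone lattice path can follow a straight line, in a norm given by an explicit $K\times K$ matrix. This limit problem is solved for two competing modalities, which are interleaved along a balanced word. It is also solved, under a positivity condition on the rates, for any number of complementary modalities, where the solution is a lattice quantizer. For large finite $n$, schedules that are exactly optimal among all schedules are identified for one modality, for two competing modalities with commensurable rates, and for strictly complementary modalities with equal rates under the same positivity condition.
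\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{n} observer who has several acquisition devices must decide when to use each of them. It is common to run every device periodically and, at most, to tune the delays between them. Three questions are then left aside. Is regular sampling optimal, even for one device? Should different devices measure together or in turn? What should be done when their rates differ? These questions are studied here for linear systems of arbitrary dimension, when the measures are numerous and each of them brings little information.

\subsection{Previous work}

The starting point is the article of Aksenov, Amblard, Michel and Jutten \cite{Aksenov}, which determines the optimal instants of one or two measures of a scalar Brownian motion on a finite interval. It shows that two measures never coincide in the interior of the interval, and it asks for more measures and for richer models.

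In the steady state, the delays between periodic sensors are optimized in \cite{Bourrier}. For a target tracking model with identical sensors, it is proved in \cite{Niu} that uniform staggering is better than synchronous sampling. The optimality of uniform staggering, and the best delays for unequal sensors, are obtained there numerically. In discrete time, periodic schedules approach the optimal cost arbitrarily well \cite{Zhao}, and the scalar problem with two qualities of observation is solved in \cite{Dance} by means of mechanical words.

Another approach replaces the schedule by rates of measure. A convex relaxation of this kind, approached by fast switching, is given in \cite{LeNy}. Rates of Poisson measures are optimized in \cite{Ahdab,Choe}, and in \cite{Ahdab} they are converted into instants separately for each sensor. In the present setting the rates determine the leading term $J_\infty$. The choice of the instants acts on the next term.

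Several ideas used below come from other fields. Quadratic deviations of counts from their ideal values are minimized in production leveling \cite{Miltenburg}. For $K=1$, the limit problem is the ground state problem of the one-dimensional electron gas \cite{Kunz}. Optimality of balanced sequences is a classical phenomenon \cite{Hajek}, and second moments of Voronoi cells are studied in \cite{Conway}. The exchange argument of Subsection \ref{ssecCompl} is that of Topkis \cite{Topkis}. Certifying an optimal periodic operation by a storage function is standard in optimal control \cite{Muller}.

\subsection{Contributions of the paper.}

The results hold in the scaling and under the hypotheses of Section \ref{secModel}. No periodicity is imposed on the schedules.

Theorem \ref{thLimit} gives the optimal cost up to $o(1/n^2)$ for any number of modalities with linearly independent information matrices. The system enters the term of order $1/n^2$ only through a matrix $G$. The signs of its off-diagonal entries define two regimes in which the optimal instants are explicit at this order. Two modalities with $G_{12}>0$ measure in turn (Theorem \ref{thCompete}). Modalities with $G_{ij}\leqslant0$ follow a nearest-point rule, provided that $G$ maps the vector of rates to a positive vector (Theorem \ref{thVoronoi}).

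Theorem \ref{thExact} gives exact optimality for all large $n$, in the three cases listed in the abstract. In particular, regular sampling is then exactly optimal for one modality. For the constant velocity model with a small maneuvering index, this establishes the optimality of uniform staggering observed in \cite{Niu}. The theorem also shows that the repulsion between measures found in \cite{Aksenov} can turn into attraction in dimension two.

Section \ref{secModel} describes the model. The limit problem is derived in Section \ref{secLimit}. The optimal instants are determined in Section \ref{secInstants}.

\section{Model Description and Optimization Objective.}
\label{secModel}
\subsection{The model of linear Gaussian process.}

The state $\theta(t)\in\R^d$ satisfies $d\theta=A\theta\,dt+d\beta$, where $\beta$ is a Brownian motion of covariance $Q\succeq0$ per unit time. The initial state is Gaussian with a positive definite covariance. A measure of modality $i\in\{1,\dots,K\}$ returns $C_i\theta(t)$ plus an independent Gaussian noise of covariance $n\Sigma_i\succ0$, where $n\geqslant1$ is real. Put $M_i=C_i^\top\Sigma_i^{-1}C_i$ and suppose $M_i\neq0$.

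Let $P(t)$ be the error covariance of the Kalman filter and $\Pi=P^{-1}$. Between measures,
\begin{equation}
\label{eqKalman}
\dot\Pi=-A^\top\Pi-\Pi A-\Pi Q\Pi,
\end{equation}
and a measure of modality $i$ adds $M_i/n$ to $\Pi$.

Rates $r_1,\dots,r_K>0$ are fixed. A \emph{schedule} is described by the numbers $N_i(t)$ of measures of modality $i$ made up to time $t$. The only constraint is $N_i(t)/t\to nr_i$. Any number of measures may be simultaneous.

For a vector Brownian motion ($A=0$), this scaling is simply that of high rates. Indeed, sensors of fixed quality used at rates $n^2r_i$ are brought to the form above by multiplying the time and the covariance by $n$.

\subsection{Notation.}

Symmetric matrices carry the product $\langle X,Y\rangle=\tr(XY)$ and its norm $|X|$. For $x\in\R^K$, put $M(x)=\sum_ix_iM_i$, and let $\bar M=M(r)$. The following is assumed throughout.

\smallskip
\noindent\textbf{(H1)} $(A,Q)$ is controllable and $(\bar M,A)$ is detectable.
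\smallskip

Then the equation $A\bar P+\bar PA^\top+Q=\bar P\bar M\bar P$ has a solution $\bar P\succ0$ such that $A-\bar P\bar M$ is stable \cite{Kwakernaak}. Put $\bar\Pi=\bar P^{-1}$ and $F=A+Q\bar\Pi$. The matrix $-F=\bar P(A-\bar P\bar M)^\top\bar\Pi$ is stable. Given a weight matrix $W\succeq0$, define
\begin{equation}
\Omega=\bar PW\bar P,\qquad\Lambda=\int_0^\infty e^{-Ft}\Omega e^{-F^\top t}dt,\qquad\Lop X=F^\top X+XF.
\end{equation}
The operator $-\Lop$ is stable, and $\langle\Lambda,\Lop X\rangle=\langle\Omega,X\rangle$. The second standing assumption is the following.

\smallskip
\noindent\textbf{(H2)} $\Lambda\succ0$ and $Q+\Omega\succ0$.
\smallskip

It holds whenever $W\succ0$. Singular weights appear in Corollary \ref{corCV}. Define a symmetric bilinear form $H$, a matrix $G$ and a vector $g$ by
\begin{equation}
\label{defG}
H(X,Y)=\tr(\Omega X\bar PY)+\tr(\Lambda XQY),\qquad G_{ij}=H(M_i,M_j),\qquad g=Gr.
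\end{equation}
Write $H(X)=H(X,X)$ and $|x|_G^2=x^\top Gx$. By (H2), $H$ is positive definite. Except in Proposition \ref{propProp}, it is also assumed that $G\succ0$, which means:

\smallskip
\noindent\textbf{(H3)} $M_1,\dots,M_K$ are linearly independent.
\smallskip

Finally, $\eps=1/n$, the unit vectors of $\R^K$ are $e_1,\dots,e_K$, and $C$ denotes positive constants independent of $n$ and of the schedule.

\subsection{The Optimization Criterion and a General Identity.}

The cost of a schedule, the optimal cost, and the cost of continuous observation are
\begin{equation}
J=\limsup_{T\to\infty}\frac1T\int_0^T\tr(WP(t))\,dt,\qquad J_n=\inf J,\qquad J_\infty=\tr(W\bar P).
\end{equation}

Use the fast time $s=nt$, and put $\nu(s)=N(t)$ and $\xi(s)=n(\Pi(t)-\bar\Pi)$. A measure of modality $i$ adds $M_i$ to $\xi$. Between measures, \eqref{eqKalman} becomes
\begin{equation}
\label{eqXi}
\xi'=-\bar M-\eps R_\eps(\xi),\qquad R_\eps(\xi)=\Lop\xi+\eps\,\xi Q\xi.
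\end{equation}
On the set where $\bar\Pi+\eps\xi\succ0$, define
\[
H_\eps(\xi)=\tr\big(\Omega\,\xi(\bar\Pi+\eps\xi)^{-1}\xi\big)+\tr(\Lambda\xi Q\xi)\geqslant0.
\]
This function is smooth in $(\eps,\xi)$, and $H_0=H$.

\begin{lemma}
\label{lemIdentity}
For every schedule, as $S\to\infty$,
\begin{equation}
\label{eqIdentity}
\int_0^S\tr(WP)\,ds=SJ_\infty+\eps^2\int_0^SH_\eps(\xi)\,ds+\langle\Lambda,\xi(S)\rangle+o(S).
\end{equation}
Moreover, whenever $\bar\Pi+\eps\xi\succ0$,
\begin{equation}
\label{eqCoercive}
|\xi|+|R_\eps(\xi)|\leqslant C(1+H_\eps(\xi)),\qquad\langle\Lambda,\xi\rangle\geqslant|\xi|/C-C/\eps.
\end{equation}
\end{lemma}
\begin{proof}
One has $P=\bar P-\eps\bar P\xi\bar P+\eps^2\bar P\xi P\xi\bar P$ and $\langle\Omega,\xi\rangle=\langle\Lambda,R_\eps(\xi)\rangle-\eps\tr(\Lambda\xi Q\xi)$. Hence
\[
\tr(WP)=J_\infty+\eps^2H_\eps(\xi)-\eps\langle\Lambda,R_\eps(\xi)\rangle.
\]
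By \eqref{eqXi}, $\eps\int_0^SR_\eps=\xi(0^-)-\xi(S)+M(\nu(S)-rS)$. Since $\nu(S)-rS=o(S)$, this gives \eqref{eqIdentity}.

From $P\succeq I/(|\bar\Pi|+|\xi|)$ and (H2), it follows that $CH_\eps(\xi)\geqslant|\xi|^2/(1+|\xi|)+|\xi Q\xi|$. This implies the first inequality. The second follows from $\Lambda\succ0$ and $\xi+\bar\Pi/\eps\succ0$.
\end{proof}

\section{The optimal cost for any number of modalities.}
\label{secLimit}
\subsection{Overview of the Problem and Results.}

For $\eps=0$, equation \eqref{eqXi} is a uniform motion. This leads to a problem which contains no filter.

\begin{definition}
A \emph{path} consists of an offset $c\in\R^K$ and a right-continuous function $\nu:[0,\infty)\to\Z^K$ with nondecreasing coordinates. Its \emph{deviation} is $x(s)=\nu(s)-rs-c$, and the path is \emph{bounded} if $x$ is bounded. Its \emph{mean cost} is $\limsup_{S\to\infty}\frac1S\int_0^S|x|_G^2\,ds$. Put
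\begin{equation}
\label{defE}
\E_\ell=\inf_{\nu,c}\int_0^\ell|x(s)|_G^2\,ds,\qquad\E=\lim_{\ell\to\infty}\frac{\E_\ell}\ell.
\end{equation}
A bounded path is \emph{optimal} if $\frac1\ell\int_s^{s+\ell}|x|_G^2\to\E$ as $\ell\to\infty$, uniformly in $s$.
\end{definition}

The function $\E_\ell$ is nonnegative, superadditive and at most $C\ell$. Thus the limit exists, $\E_\ell\leqslant\ell\E$, and every path has mean cost at least $\E$. A bounded path defines the schedule $N(t)=\nu(nt)-\nu(0)$.

\begin{theorem}
\label{thLimit}
Under (H1)--(H3),
\begin{equation}
\label{eqMain}
J_n=J_\infty+\frac{\E}{n^2}+o\Big(\frac1{n^2}\Big).
\end{equation}
The constant $\E$ is the infimum of the mean costs of bounded paths. The schedule defined by any optimal path has cost $J_n+o(1/n^2)$.
\end{theorem}

Devices which observe the same quantity with different accuracies, as in \cite{Aksenov}, do not satisfy (H3). They are covered by the next statement.

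\begin{prop}
\label{propProp}
Assume (H1), (H2) and $M_i=w_iM_0$ with $w_i>0$. Put $\bar w=\sum_ir_iw_i$. Then \eqref{eqMain} holds with $\E$ replaced by
\begin{equation}
\label{eqProp}
\frac{H(M_0)}{12\,\bar w}\sum_ir_iw_i^3.
\end{equation}
The cost $J_n+o(1/n^2)$ is obtained by separating consecutive measures of types $i,j$ by the time $(w_i+w_j)/(2n\bar w)$. Any order can be used in which type $i$ occurs $kr_i/\sum_jr_j+O(1)$ times among the first $k$ measures.
\end{prop}

Theorem \ref{thLimit} is proved in Subsection \ref{ssecLimit}, and Proposition \ref{propProp} in Subsection \ref{ssecBounds}.

\subsection{Derivation of Theorem \ref{thLimit}.}
\label{ssecLimit}

The following lemma computes the cost of a bounded path. It does not use (H3).

\begin{lemma}
\label{lemPath}
Consider the schedule defined by a bounded path of mean cost $E$. For large $n$, the difference between any two solutions $P(t)$ tends to zero as $t\to\infty$. If, for some $\ell$, the mean of $M(x)$ over every interval of length $\ell$ has norm at most $\eta$, then
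\[
\limsup_{n\to\infty}\big|n\sqrt{J-J_\infty}-\sqrt E\big|\leqslant C\eta,
\]
where $C$ does not depend on the path.
\end{lemma}
\begin{proof}
The function $\zeta=\xi-M(x)$ has no jumps. In the time $t$, the function $Y=\eps\zeta$ satisfies $\dot Y=-\Lop X-XQX$, where $X=Y+\eps M(x)$. Since $-\Lop$ is stable, for small $\eps$ the solution with $Y(0)=0$ stays of size $O(\eps)$ and attracts the nearby solutions. Let $P^*$ be the corresponding covariance.

The matrix $P(t)$ is a concave function of $P(0)$, since its quadratic form is a minimum, over linear filters, of affine functions of $P(0)$. Let $P^\tau$ start from $(1-\tau)P^*(0)+\tau P(0)$, with $\tau>0$ small. Then $P-P^*\preceq(P^\tau-P^*)/\tau\to0$. Likewise $\Pi(t)$ is concave in $\Pi(0)$, by the least squares form of the filter, so that $\Pi-\Pi^*\preceq o(1)$. Hence $P-P^*\to0$, and it suffices to consider $P^*$.

For this solution, $\xi$ is bounded uniformly in $\eps$, and
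\[
\zeta(s)=-\int_0^s\eps\,e^{-\eps(s-\sigma)\Lop}\Lop M(x(\sigma))\,d\sigma+O(\eps).
\]
Freezing the exponential on consecutive intervals of length $\ell$ creates a total error $O(\eps\ell)$. Therefore $|\zeta|\leqslant C\eta+O(\eps)$. By \eqref{eqIdentity}, $n^2(J-J_\infty)$ is the upper time average of $H(M(x)+\zeta)+O(\eps)$. Minkowski's inequality ends the proof.
\end{proof}

\textit{Lower bound.} Fix $\ell$, any schedule, and any interval of length $\ell+2$ in the time $s$. It will be shown that the integral of $H_\eps(\xi)$ over this interval is at least $\E_\ell-O(\eps)$, with a constant independent of the schedule and of the interval.

One can suppose that this integral is at most $\E_\ell$. By \eqref{eqCoercive}, the integrals of $|\xi|$ and $|R_\eps|$ are then bounded. Hence, on the interval,
\[
\xi(s)=X+M(\nu(s)-rs)+O(\eps)
\]
for a constant matrix $X$. The first and the last unit subintervals contain instants where $|\xi|$ is bounded by a constant. Since $\tr M_i>0$, the number of measures between these instants is bounded. So $\xi$ is bounded on the middle subinterval of length $\ell$.

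Let $-M(c)$ be the $H$-orthogonal projection of $X$ on the span of the $M_i$. On the middle subinterval, $H_\eps(\xi)\geqslant|\nu(s)-rs-c|_G^2-O(\eps)$, which proves the claim. Lemma \ref{lemIdentity} now gives $\liminf n^2(J_n-J_\infty)\geqslant\E_\ell/(\ell+2)$. Let $\ell\to\infty$.

\textit{Upper bound.} Fix $0<\eta<1/4$. For large $L$, take a path of cost at most $L\E+1$ on $[0,L]$. Each of $[0,\eta L]$ and $[L-\eta L,L]$ contains an instant where $|x|_G^2\leqslant(\E+1)/\eta$. Keep the piece between these two instants.

The set of $\tau$ such that $r\tau$ lies within distance $\eta$ of $\Z^K$ has bounded gaps, because a linear flow on a torus is almost periodic. Translate the piece by such a $\tau$ in time and by the nearby integer vector in space. With $c$ kept fixed, this changes $x$ by at most $\eta$.

Place such copies one after another, with gaps bounded in terms of $\eta$ only. The gaps can be taken long enough for $\nu$ not to decrease from one copy to the next. In each gap, let $\nu_i(s)$ be $\lfloor r_is+c_i\rfloor$, truncated to lie between the values of $\nu_i$ at the two ends. The cost of a gap is bounded independently of $L$.

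For large $L$, this gives a bounded path whose cost on every sufficiently long interval, of length $\ell$, is at most $\ell(\E+C\eta)$. If $m$ is the mean of $x$ on such an interval, replacing $c$ by $c+m$ shows that
\begin{equation}
\label{eqMean}
\ell\,|m|_G^2\leqslant\int_s^{s+\ell}|x|_G^2-\E_\ell.
\end{equation}
Thus $|m|_G\leqslant C\sqrt\eta$ for large $\ell$. Apply Lemma \ref{lemPath} and let $\eta\to0$. This proves the first two assertions. For an optimal path, \eqref{eqMean} gives $m\to0$ uniformly, which proves the third. \hfill$\square$

\subsection{Bounds on the Cost Function.}
\label{ssecBounds}

Let $V$ be a smooth function of $\xi$ with bounded gradient, and let $\pi\in\R^K$. Define the \emph{slacks}
\begin{equation}
\label{defSlack}
a_\eps(\xi)=H_\eps(\xi)-\langle\nabla V(\xi),\bar M+\eps R_\eps(\xi)\rangle,\qquad b_i(\xi)=V(\xi+M_i)-V(\xi)-\pi_i.
\end{equation}

\begin{lemma}
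\label{lemSlack}
For small $\eps$, one has $a_\eps(\xi)\geqslant|\xi|/C-C$, and every schedule satisfies
\begin{equation}
\label{eqSlack}
n^2(J-J_\infty)\geqslant r\cdot\pi+\limsup_{S\to\infty}\frac1S\Big(\int_0^Sa_\eps(\xi)\,ds+\sum b_i(\xi)\Big).
\end{equation}
The sum runs over the measures up to time $S$, simultaneous ones being taken in any order, and $b_i$ is evaluated just before the measure. Equality holds if $\xi$ is bounded. The constant $C$ and the threshold on $\eps$ depend on $V$ only through $\sup|\nabla V|$.
\end{lemma}
\begin{proof}
The bound on $a_\eps$ follows from \eqref{eqCoercive}. Adding the variations of $V$ along the trajectory gives
\[
\int_0^SH_\eps=\int_0^Sa_\eps+\sum b_i+\pi\cdot\nu(S)-V(\xi(S))+V(\xi(0^-)).
\]
Insert this in \eqref{eqIdentity}. By \eqref{eqCoercive}, $\langle\Lambda,\xi\rangle-\eps^2V(\xi)$ is bounded below for small $\eps$.
\end{proof}

The functions $V$ will be built from a truncated cube. For a large $\rho$, let $h$ be smooth, even, bounded and nondecreasing on $[0,\infty)$, with $h(t)\leqslant t^2$ and with equality for $|t|\leqslant\rho$. Put $\varphi(t)=\int_0^th$. For $0<w\leqslant\rho$,
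\begin{equation}
\label{eqPhi}
\varphi(t+w/2)-\varphi(t-w/2)\geqslant w^3/12.
\end{equation}
The difference between the two sides equals $wt^2$ near $t=0$ and is positive for $t\neq0$.

\begin{proof}[Proof of Proposition \ref{propProp}]
Put $z=H(\xi,M_0)/H(M_0)$, $V=H(M_0)\varphi(z)/\bar w$ and $\pi_i=H(M_0)w_i^3/(12\bar w)$. Then $b_i\geqslant0$ by \eqref{eqPhi}, and $a_0=H(\xi)-H(M_0)h(z)\geqslant0$. The function $a_\eps$ is positive outside a fixed ball and equals $a_0+O(\eps)$ inside it. So \eqref{eqSlack} gives the lower bound.

The proposed schedule comes from a bounded path. For a suitable offset, $M(x)=zM_0$, where $z$ jumps from $-w_i/2$ to $w_i/2$ at a measure of type $i$ and otherwise has slope $-\bar w$. Since $z^2$ has no jumps, the primitive of $z$ is bounded. The variations of $z^3$ show that the mean of $z^2$ is $\sum_ir_iw_i^3/(12\bar w)$. Lemma \ref{lemPath} applies for every $\eta>0$.
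\end{proof}

\section{The optimal instants of measure.}
\label{secInstants}
\subsection{Overview of the Results.}

Hypotheses (H1)--(H3) are in force in this section. Two modalities $i\neq j$ are called \emph{competing} if $G_{ij}>0$ and \emph{complementary} if $G_{ij}\leqslant0$.

\textbf{Regime 1} is that of two competing modalities. Then $g_1,g_2>0$. Put
\[
\Delta=\det G,\qquad\kappa=\frac{G_{12}\Delta}{g_1g_2},\qquad y(x)=r_2x_1-r_1x_2.
\]
Let $\gamma$ be the largest number of which $r_1,r_2$ are integer multiples, with $\gamma=0$ if $r_1/r_2$ is irrational. Choose $c$ such that $y(-c)=(r_1+r_2-\gamma)/2$, and consider the strip
\begin{equation}
\label{defStrip}
\Big\{v\in\Z^2:\ -\frac{r_1+r_2}2\leqslant y(v-c)<\frac{r_1+r_2}2\Big\}.
\end{equation}
It contains one point for each value of $v_1+v_2$. If $v$ is in the strip, exactly one of $v+e_1$, $v+e_2$ is in it. The strip is therefore a staircase, whose steps form the balanced (mechanical) word of slope $r_2/r_1$.

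\begin{theorem}
\label{thCompete}
If $K=2$ and $G_{12}>0$, then
\begin{equation}
\label{eqCompete}
\E=\frac1{12}\Big(G_{11}+G_{22}-G_{12}^2\Big(\frac{r_1}{g_1}+\frac{r_2}{g_2}\Big)-\kappa\gamma^2\Big).
\end{equation}
An optimal path climbs the staircase \eqref{defStrip} and makes the step from $v$ to $v+e_i$ at the instant
\begin{equation}
\label{eqInstant}
s=\frac{\big(G(v+e_i/2-c)\big)_i}{g_i}.
\end{equation}
These instants are strictly increasing.
\end{theorem}

\textbf{Regime 2} is that of pairwise complementary modalities with $g_i>0$ for all $i$. Here $K$ is arbitrary. Distances are taken in the norm $|\cdot|_G$.

\begin{theorem}
\label{thVoronoi}
If $G_{ij}\leqslant0$ for $i\neq j$ and $g_i>0$ for all $i$, then
\begin{equation}
\label{eqVoronoi}
\E=\min_c\lim_{S\to\infty}\frac1S\int_0^S\dist(rs+c,\Z^K)^2\,ds.
\end{equation}
For a minimizing $c$, the point of $\Z^K$ nearest to $rs+c$ describes an optimal path. If $r_1,\dots,r_K$ are rationally independent, every $c$ is minimizing, and $\E$ is the second moment of the Voronoi cell of $\Z^K$ for the norm $|\cdot|_G$.
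\end{theorem}

For example, let $K=2$ and $0<-G_{12}<\min(G_{11},G_{22})$ in this regime. The cell is a hexagon, with neighbors $\pm e_1$, $\pm e_2$, $\pm(e_1+e_2)$. A line of irrational slope crosses all three kinds of sides. A positive proportion of the measures are then simultaneous, although the rates are incommensurable.

The next theorem has no error term in its optimality claim. Commensurable rates can be made coprime integers by multiplying $n$ and the $M_i$ by a common constant.

\begin{theorem}
\label{thExact}
In each of the following cases there is $n_0$, independent of the initial covariance, such that for $n\geqslant n_0$ the infimum $J_n$ over all schedules is attained by a schedule of period $1/n$.
\begin{enumerate}
\item[(a)] $r=(1,\dots,1)$, $G_{ij}<0$ for $i\neq j$, and $g_i>0$ for all $i$. It is optimal to measure with all the modalities together at the instants $k/n$. The conditions on $G$ always hold for $K=1$.
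\item[(b)] $K=2$, $G_{12}>0$, and $r_1,r_2$ are coprime integers. An optimal schedule follows the staircase \eqref{defStrip}, at the instants $s/n+O(1/n^2)$ with $s$ given by \eqref{eqInstant}.
\end{enumerate}
\end{theorem}

\subsection{Strategy of proof.}

In regime 1, a cubic polynomial turns the cost of a path into a sum of squares over its steps. In regime 2, the pointwise minimizer turns out to be monotone. For Theorem \ref{thExact}, a function $V$ is constructed whose slacks single out the optimal path. It is then corrected, without changing the $b_i$, until the bound of Lemma \ref{lemSlack} is attained for $\eps>0$.

\subsection{Alternating measurements (regime 1).}

Two identities will be used:
\begin{gather}
G_{11}g_2=\Delta r_2+G_{12}g_1,\qquad G_{22}g_1=\Delta r_1+G_{12}g_2,\label{eqAlg}\\
|x|_G^2=\frac{r_1}{g_1}(Gx)_1^2+\frac{r_2}{g_2}(Gx)_2^2+\kappa\,y(x)^2.\label{eqSquares}
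\end{gather}
The first is immediate. In the second, the bilinear forms of both sides take the value $g\cdot x$ on the pair $(r,x)$. It remains to check $x=(g_2,-g_1)$. There $Gx=\Delta(r_2,-r_1)$ and $y=r\cdot g$, and the claim reduces to $g_1g_2=\Delta r_1r_2+G_{12}\,r\cdot g$, which follows by expansion.

Put $z=(Gx)_2$ and
\begin{equation}
\label{defCubic}
\Phi(x)=\frac{z^3}{3g_2G_{22}}+\frac{\Delta\,x_1^3}{3r_1G_{22}}.
\end{equation}
Then $r\cdot\nabla\Phi=(z^2+\Delta x_1^2)/G_{22}=|x|_G^2$ and $\partial_2\Phi=z^2/g_2$. By \eqref{eqSquares}, $\partial_1\Phi=(Gx)_1^2/g_1+\kappa y^2/r_1$.

Consider a step $e_i$ of $x$, with midpoint $\bar x$, and put $\bar y=y(\bar x)$. It increases $\Phi$ by $\partial_i\Phi(\bar x)+\partial_i^3\Phi/24$. For $i=1$ and $i=2$ this equals, respectively,
\begin{equation}
\label{eqSteps}
\mu_1+\frac{(G\bar x)_1^2}{g_1}+\frac\kappa{r_1}\bar y^2\qquad\text{and}\qquad\mu_2+\frac{(G\bar x)_2^2}{g_2},
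\end{equation}
where $12\mu_1=(G_{12}^3/g_2+\Delta/r_1)/G_{22}$ and $12\mu_2=G_{22}^2/g_2$.

\begin{proof}[Proof of Theorem \ref{thCompete}]
By Theorem \ref{thLimit}, it suffices to consider bounded paths. Between steps, $\Phi$ decreases at the rate $|x|_G^2$. So the cost on any interval is the sum of the increments \eqref{eqSteps}, up to a bounded term.

At the $j$-th step of type $1$, $\bar y$ is congruent modulo $r_1$ to $jr_2$ plus a constant, and $\bar y^2\geqslant\dist(\bar y,r_1\Z)^2$. If $\gamma=0$, the mean of the right side is $r_1^2/12$, by equidistribution. If $\gamma>0$, it is the mean square of $r_1/\gamma$ numbers with spacing $\gamma$. This is at least $(r_1^2-\gamma^2)/12$, with equality when the numbers are centered. Therefore
\begin{equation}
\label{eqLower}
\E\geqslant r\cdot\mu+\kappa(r_1^2-\gamma^2)/12.
\end{equation}
One has $12\,r\cdot\mu=G_{11}+G_{22}-(r_2G_{12}^2+r_1G_{12}G_{22})/g_2$. By \eqref{eqAlg}, the right side of \eqref{eqLower} is therefore \eqref{eqCompete}.

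Consider now the instants \eqref{eqInstant}. Two consecutive steps of type $i$ are separated by $G_{ii}/g_i>0$. Since $g_2(Gx)_1-g_1(Gx)_2=\Delta\,y(x)$, formula \eqref{eqAlg} shows that two steps of different types meeting at $v$ are separated by
\begin{equation}
\label{eqGap}
\frac1{g_1g_2}\Big(\Delta\Big(\frac{r_1+r_2}2\mp y(v-c)\Big)+G_{12}\frac{g_1+g_2}2\Big)>0.
\end{equation}
The minus sign corresponds to type $1$ followed by type $2$. The instants thus define a path. It is bounded, because $y$ is bounded and $(G\bar x)_i=0$ at each step of type $i$.

At the steps of type $1$, one has $|\bar y|\leqslant r_1/2$. If $\gamma>0$, the values of $\bar y$ are centered, by the choice of $c$. Hence all the inequalities above are equalities. The means converge uniformly with respect to the starting instant, as they are means of a continuous function along a rotation.
\end{proof}

\subsection{Nearest lattice points (regime 2).}
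\label{ssecCompl}

\begin{proof}[Proof of Theorem \ref{thVoronoi}]
The function $\dist(\cdot,\Z^K)^2$ is continuous and periodic. Approximation by trigonometric polynomials shows that the limit in \eqref{eqVoronoi} exists uniformly in $c$. It is therefore continuous in $c$. For rationally independent rates, it is the integral over a fundamental domain. Every path satisfies $|x(s)|_G\geqslant\dist(rs+c,\Z^K)$, so it remains to show that nearest points are nondecreasing in $s$.

Put $f_s(v)=|v-rs-c|_G^2$. Let $u$ minimize $f_s$ and $v$ minimize $f_{s'}$ over $\Z^K$, where $s<s'$. Let $w=(u-v)_+$, coordinatewise. Then
\[
0\leqslant f_s(u-w)-f_s(u)+f_{s'}(v+w)-f_{s'}(v)=2w^\top G(v-u)_+-2(s'-s)\,g\cdot w.
\]
The vectors $w$ and $(v-u)_+$ have disjoint supports, so the first term on the right is nonpositive. Since all $g_i$ are positive, $w=0$.
\end{proof}

\subsection{Exact optimality.}

This subsection proves Theorem \ref{thExact}. The \emph{reference trajectory} is $M(x(s))$, where $x$ is the following deviation of period $1$. In case (a), $x(s)=(\frac12-s)(1,\dots,1)$ for $0\leqslant s<1$. In case (b), $x$ is given by Theorem \ref{thCompete}. In both cases $x$ has mean zero; in case (b) this follows from \eqref{eqMean}.

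A period consists of $m$ \emph{arcs} without measures, with $m=1$ in case (a) and $m=r_1+r_2$ in case (b). Arc $k$ starts at $\xi_k^0$, lasts $u_k^0>0$, and is followed by a jump $B_k$. One has $\sum_kB_k=\bar M$.

Let $\Psi_\eps^s$ be the flow of \eqref{eqXi}. Consider any arc which starts at $\xi$ after a measure of type $i$, lasts $u\geqslant0$, and ends with a measure of type $j$. Given $V$ and $\pi$, its \emph{defect} is
\begin{equation}
\label{defDefect}
D_\eps^{ij}(\xi,u)=\tfrac12b_i(\xi-M_i)+\int_0^ua_\eps(\Psi_\eps^s\xi)\,ds+\tfrac12b_j(\Psi_\eps^u\xi).
\end{equation}

\begin{lemma}
\label{lemCertificate}
In cases (a) and (b), there exist $\pi$ and a smooth $V$ with bounded gradient such that:
\begin{enumerate}
\item[(i)] $a_0$ and the $b_i$ are nonnegative, and vanish on the arcs and at the measures of the reference trajectory, respectively;
\item[(ii)] if $a_0(\xi)=0$ and $D_0^{ij}(\xi,u)=0$, then $(\xi,u)=(\xi_k^0,u_k^0)$ for some $k$, the modalities $i$ and $j$ are measured at the beginning and at the end of arc $k$, and the Hessian of $D_0^{ij}$ is positive definite at this point.
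\end{enumerate}
\end{lemma}
\begin{proof}
Write $\xi=M(x)+\xi^\perp$, with $\xi^\perp$ being $H$-orthogonal to all the $M_i$. The function $V$ will depend on $x$ only.

\textit{Case (a).} Take $V=\sum_ig_i\varphi(x_i)$ and $\pi_i=g_i/12$. Then
\[
a_0=H(\xi^\perp)+\sum_{i<j}|G_{ij}|(x_i-x_j)^2+\sum_ig_i\big(x_i^2-h(x_i)\big).
\]
By \eqref{eqPhi}, $b_i$ vanishes only for $x_i=-\frac12$, near which it equals $g_i(x_i+\frac12)^2$. This gives (i). The assumptions of (ii) force $\xi^\perp=0$, $x_1=\dots=x_K=\frac12$ and $u=1$. Near this point, $D_0^{ij}$ dominates a positive definite quadratic form in $\xi^\perp$, the differences of the coordinates of $x$, $x_i-\frac12$ and $x_j-u+\frac12$. These quantities determine $(\xi,u)$.

\textit{Case (b).} On the reference trajectory, $y$ lies in $\mathcal Y=y_0+\Z$, where $y_0=(r_1+r_2-1)/2$. At its steps of type $1$, $\bar y$ lies in $\bar{\mathcal Y}=(r_1-1)/2+\Z$. Put $m_0=(r_1^2-1)/12$ and $\chi_0(t)=\dist(t,r_1\Z)^2$. The average of $\chi_0(t+j)$ over $0\leqslant j<r_1$ is $m_0+\dist(t,\bar{\mathcal Y})^2$.

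The corners of $\chi_0$ are at distance $\frac12$ from $\bar{\mathcal Y}$. Lower $\chi_0$ by at most $\frac1{32}$, within distance $\frac14$ of its corners, to obtain a smooth $r_1$-periodic function $\chi$. The corresponding average $\bar\chi$ satisfies $\bar\chi\geqslant m_0+\frac12\dist(\cdot,\bar{\mathcal Y})^2$. Hence
\[
f(t):=t^2-\chi(t)+\bar\chi(t)-m_0\geqslant t^2-\chi_0(t)+\tfrac12\dist(t,\bar{\mathcal Y})^2.
\]
The zeros of $f$ are the points of $\bar{\mathcal Y}$ with $|t|<r_1/2$, and $f$ has a positive lower bound on $|t|\geqslant r_1/2$.

The function $\bar\chi-\chi$ sums to zero on each orbit of the translation by $r_2$ modulo $r_1$. Therefore the formula $\psi(t-r_2/2)=\frac1{r_1}\sum_{j=0}^{r_1-1}j\,(\bar\chi-\chi)(t+jr_2)$ defines a smooth $r_1$-periodic function such that
\[
\psi(t+r_2/2)-\psi(t-r_2/2)=\bar\chi(t)-\chi(t).
\]
Let $\Theta$ be smooth, bounded together with its derivative, zero on $|y|\leqslant(r_1+r_2)/2$, and strictly increasing on both sides of this interval. Let $\omega\geqslant0$ be smooth and $1$-periodic, with zero set $\mathcal Y$ and $\omega''>0$ there. Define
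\[
V=\frac{\varphi(z)}{g_2G_{22}}+\frac{\Delta\,\varphi(x_1)}{r_1G_{22}}+\frac\kappa{r_1}\psi(y)-\delta\big(\Theta(y)+\omega(y)\tanh x_1\big),
\]
with $\pi_1=\mu_1+\kappa m_0/r_1$ and $\pi_2=\mu_2$. The parameter $\delta>0$ is taken small, and then the truncation level $\rho$ is taken large. Since $y(r)=0$,
\begin{equation}
\label{eqA0}
a_0\geqslant H(\xi^\perp)+\delta r_1\,\omega(y)/\cosh^2x_1,
\end{equation}
with equality near the reference trajectory.

A step of type $2$ changes neither $\psi(y)$ nor $\omega(y)\tanh x_1$, and it does not increase $\Theta(y)$. By \eqref{eqPhi}, $b_2\geqslant0$. Equality holds exactly when $(G\bar x)_2=0$ and both ends of the step satisfy $|y|\leqslant(r_1+r_2)/2$.

A step of type $1$ increases $\Theta(y)+\omega(y)\tanh x_1$ by an amount between $0$ and $Cf(\bar y)$. Indeed, $\Theta$ does not vary if $|\bar y|\leqslant r_1/2$, and $\omega(y)\leqslant C\dist(\bar y,\bar{\mathcal Y})^2$. If the truncation is inactive along the step, \eqref{eqSteps} gives, for small $\delta$,
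\[
b_1\geqslant\frac{(G\bar x)_1^2}{g_1}+\frac\kappa{2r_1}f(\bar y),
\]
and $b_1$ vanishes when the right side does. If the truncation is active, the first two terms of $V$ increase by at least $\rho^2/C$, because $G_{12}>0$. The other terms are bounded independently of $\rho$, so $b_1>0$. This proves (i).

Under the assumptions of (ii), \eqref{eqA0} gives $\xi^\perp=0$ and $y\in\mathcal Y$. Both adjacent steps then stay in the strip and satisfy \eqref{eqInstant}. Each value of $y$ in the strip corresponds to one arc of the reference trajectory, which identifies $(\xi,u)$, $i$ and $j$. Near this point, $D_0^{ij}$ dominates a positive definite quadratic form in $\xi^\perp$, the variation of $y$, the value of $(G\bar x)_i$ at the first step, and that of $(G\bar x)_j$ at the second. Since $g_i,g_j\neq0$, these quantities determine $(\xi,u)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thExact}]
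\textit{Step 1: the periodic trajectory.} For $Z=(\xi_k,u_k)_{k\leqslant m}$ near the reference value $Z^0$, and with $\xi_{m+1}=\xi_1$, put
\[
\Gamma_k=\Psi_\eps^{u_k}\xi_k+B_k-\xi_{k+1},\qquad\tau=\sum_ku_k,\qquad I=\sum_k\int_0^{u_k}R_\eps(\Psi_\eps^s\xi_k)\,ds.
\]
By \eqref{eqXi},
\begin{equation}
\label{eqGauge}
\sum_k\Gamma_k+(\tau-1)\bar M+\eps I=0.
\end{equation}
Hence the constraints
\begin{equation}
\label{eqConstraints}
\Gamma_1=\dots=\Gamma_{m-1}=0,\qquad\tau=1,\qquad I=0
\end{equation}
imply $\Gamma_m=0$, and describe trajectories of period $1$. For $\eps=0$, they hold at $Z^0$, because the reference trajectory has mean zero. Their differentials are independent there. Indeed, the first constraints determine $\xi_2,\dots,\xi_m$, and then $I$ equals $\tau\Lop\xi_1$ plus a function of the durations, with $\Lop$ invertible.

In case (b), let $\mathcal D(Z)$ be the sum of the defects \eqref{defDefect} of the $m$ arcs. For $\eps=0$, it has a nondegenerate unconstrained minimum at $Z^0$. Apply the implicit function theorem to the Lagrange equations. It gives a critical point $Z^\eps=Z^0+O(\eps)$ of $\mathcal D$ under \eqref{eqConstraints}, with multipliers $O(\eps)$.

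In case (a), the constraints alone determine $Z^\eps=(\xi_1^\eps,1)=Z^0+O(\eps)$. Replace $V(\xi)$ by $V(\xi-\xi_1^\eps+\xi_1^0)$. The $b_i$ remain nonnegative. They now vanish, with their gradients, at all measures of the periodic trajectory, in whatever order these are taken. So the value and the differential of $\mathcal D=D_\eps^{ij}$ at $Z^\eps$ do not depend on $i,j$. Both are $O(\eps)$, and the differentials of the constraints form a basis.

In both cases, one obtains at $Z^\eps$
\begin{equation}
\label{eqLagrange}
d\mathcal D=\eps\langle p,dI\rangle+\lambda\,d\tau+\sum_{k=1}^m\langle p_k,d\Gamma_k\rangle,\qquad p=O(1),\quad\lambda,p_k=O(\eps).
\end{equation}
By \eqref{eqGauge}, a matrix $q$ can be added to $p$ and to all the $p_k$, if $\langle q,\bar M\rangle$ is added to $\lambda$. Choose $q=O(\eps)$ so that $\lambda=\mathcal D(Z^\eps)$.

\textit{Step 2: correction of $V$.} The points $\xi_k^0$ are distinct modulo the lattice $M(\Z^K)$, since $sr\in\Z^K$ only for integer $s$. Using bump functions, one can therefore construct a smooth function $U$, periodic under this lattice, with any values and gradients of size $O(\eps)$ at the points $\xi_k^\eps$, and with $C^3$ norm $O(\eps)$.

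Replace $V$ by $V+\langle p,\cdot\rangle+U$ and $\pi_i$ by $\pi_i+\langle p,M_i\rangle$. The slacks $b_i$ do not change. In terms of the original $a_\eps$ and $\pi$, Lemma \ref{lemSlack} becomes
\begin{equation}
\label{eqFinal}
n^2(J-J_\infty)\geqslant r\cdot\pi+\lambda+\limsup_{S\to\infty}\frac1S\Big(\int_0^S\hat a\,ds+\sum b_i\Big),
\end{equation}
where $\hat a=a_\eps-\eps\langle p,R_\eps\rangle-\langle\nabla U,\bar M+\eps R_\eps\rangle-\lambda$. One has $\hat a\geqslant1$ outside a fixed ball, and $\hat a=a_0+O(\eps)$ in $C^2$ on compact sets.

Define $\hat D^{ij}$ by \eqref{defDefect} with $\hat a$ in place of $a_\eps$. The sum of these defects over the $m$ arcs is
\[
\mathcal D-\eps\langle p,I\rangle-\lambda\tau+\sum_k\big(U(\xi_{k+1}+\Gamma_k)-U(\xi_{k+1})\big).
\]
It vanishes at $Z^\eps$. Take $\nabla U(\xi_{k+1}^\eps)=-p_k$. By \eqref{eqLagrange}, its differential vanishes too. The $m$ defects depend on separate variables, so each of them has a critical point at $(\xi_k^\eps,u_k^\eps)$. The $k$-th defect contains the term $U(\xi_{k+1}^\eps)-U(\xi_k^\eps)$, and the defects add up to zero. The values $U(\xi_k^\eps)=O(\eps)$ can thus be chosen so that each defect is zero.

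\textit{Step 3: for small $\eps$, every arc has $\hat D^{ij}\geqslant0$.} Near the fixed ball, the motion is $O(\eps)$-close to a translation with velocity $-\bar M\neq0$. So there is a constant $u_0$ such that every piece of arc of duration $u_0$ spends at least one unit of time outside the ball. On such a piece, $\int\hat a\geqslant\frac12$. On shorter pieces, $\int\hat a\geqslant-C\eps$.

Suppose that arcs of negative defect exist for a sequence $\eps\to0$. Their durations are less than $u_0$. Each of them contains a point where $\hat a<0$, and hence meets the ball. Along a subsequence, $i,j$ are constant and $(\xi,u)$ converges. At the limit, $D_0^{ij}(\xi,u)=0$. Also $a_0(\xi)=0$: for $u>0$ this follows from $D_0^{ij}=0$, and for $u=0$ it follows from the points where $\hat a<0$.

By Lemma \ref{lemCertificate}, the limit is some $(\xi_k^0,u_k^0)$, with the corresponding $i,j$, and the Hessian there is positive definite. So $\hat D^{ij}$ is convex on a fixed neighborhood of this point for small $\eps$. By Step 2, it has a critical point of value zero in this neighborhood. It is therefore nonnegative there, which is a contradiction.

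\textit{Step 4: conclusion.} List the measures of any schedule in chronological order. Consecutive measures delimit arcs, possibly of duration zero. The bracket in \eqref{eqFinal} is the sum of their defects and of two end terms, which are bounded below by the first paragraph of Step 3. Hence $n^2(J-J_\infty)\geqslant r\cdot\pi+\lambda$.

Along the periodic trajectory $Z^\eps$, all the defects vanish and $\xi$ is bounded, so equality holds. By Lemma \ref{lemPath}, whose threshold on $n$ depends only on a bound for the deviation, this periodic schedule has the same cost for every initial covariance.
\end{proof}

\subsection{Comparison between the optimal and the regular schedules.}

The first consequence concerns the constant velocity model, in which the velocity is a Brownian motion of variance $\sigma^2$ per unit time and the position is measured with noise variance $v$.

\begin{corollary}
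\label{corCV}
There is an absolute constant $c_0>0$ with the following property. If $\sigma^2\tau^3/v\leqslant c_0$, regular sampling with period $\tau$ minimizes both the long-run mean variance of the position and that of the velocity, among all schedules of mean rate $1/\tau$.
\end{corollary}
\begin{proof}
A change of units gives $\sigma^2=1$, $v=n$ and $\tau=1/n$, where $n^{-4}$ is the original value of $\sigma^2\tau^3/v$. Then
\[
\bar P=\begin{pmatrix}\sqrt2&1\\1&\sqrt2\end{pmatrix},\qquad F=\begin{pmatrix}0&1\\-1&\sqrt2\end{pmatrix},\qquad Q=\begin{pmatrix}0&0\\0&1\end{pmatrix}.
\]Let $W$ be $\operatorname{diag}(1,0)$ or $\operatorname{diag}(0,1)$. Since $F$ has no real eigenvector, $\Lambda\succ0$. Since $\Omega_{11}>0$, also $Q+\Omega\succ0$. Apply Theorem \ref{thExact} with $K=1$.
\end{proof}

With several modalities, the conclusion is generally the opposite.

\begin{corollary}
Assume (H1)--(H3) and let the rates be rationally independent. Sampling each modality regularly, with any fixed phases, costs $J_\infty+\tr G/(12n^2)+o(1/n^2)$. Unless $G$ is diagonal, $\E<\tr G/12$.
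\end{corollary}
\begin{proof}
For a suitable offset, $x(s)$ is equidistributed in $[-\frac12,\frac12]^K$, and Lemma \ref{lemPath} gives the cost. Suppose $G_{ij}\neq0$ for some $j\neq i$. The derivative of $\int|x|_G^2$ with respect to the instant of an isolated step of type $i$ is $-2(G\bar x)_i=-2\sum_{k\neq i}G_{ik}x_k$. The coordinates $x_k$, $k\neq i$, are jointly equidistributed along these steps. So a positive proportion of them are bounded away from all other steps and have a derivative bounded away from zero. Moving these by a small fixed amount, in the favorable direction, lowers the mean cost.
\end{proof}

Both regimes occur for a planar Brownian motion. Let each modality measure one coordinate, with $\Sigma_i=1$, $r=(1,1)$ and
\[
Q=\begin{pmatrix}5/4&1\\1&5/4\end{pmatrix},\qquad W=\begin{pmatrix}1&w\\w&1\end{pmatrix},\qquad|w|<1.
\]
Then $\bar P=F=Q^{1/2}$ has entries $1$ and $\frac12$, and $\Lambda=W\bar P/2$. By \eqref{defG},
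\[
G_{11}=G_{22}=\frac{30+21w}{16},\qquad G_{12}=\frac{12+18w}{16},\qquad g_1=g_2>0.
\]
For $w>-\frac23$ and large $n$, it is exactly optimal to alternate the two sensors. By \eqref{eqGap}, the delay tends to half a period. For $w<-\frac23$ and large $n$, it is exactly optimal to use them always together. In this range the criterion mainly weights the difference between the coordinates.

\section{Conclusion and Perspectives}

For frequent noisy measures, and under hypotheses (H1)--(H3), the choice of a timetable reduces at order $1/n^2$ to following a straight line by a monotone lattice path. One Riccati equation and one Lyapunov equation give the matrix $G$ of this problem. In the regimes solved here, the signs of its entries decide whether modalities avoid or join each other. In the cases of Theorem \ref{thExact}, the resulting pattern is exactly optimal for large finite $n$.

Some limitations remain. The threshold $n_0$ is not computed, and nothing is claimed for measures which are individually precise. The criterion is a long-run mean, so the initial and final effects studied in \cite{Aksenov} do not appear.

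Theorem \ref{thLimit} also applies when some $g_i\leqslant0$, and when $K\geqslant3$ with a competing pair, but no closed form of $\E$ is given in these cases. Solving them, and extending the reduction to a finite horizon, are natural goals for further research.

\begin{thebibliography}{99}
\bibitem{Aksenov} A.~Aksenov, P.-O.~Amblard, O.~Michel and C.~Jutten, ``Optimal measurement times for a small number of measures of a Brownian motion over a finite period,'' arXiv:1902.06126, 2019.
\bibitem{Bourrier} A.~Bourrier, P.-O.~Amblard, O.~Michel and C.~Jutten, ``Multimodal Kalman filtering,'' in \emph{Proc. IEEE ICASSP}, 2016.
\bibitem{Niu} R.~Niu, P.~K.~Varshney, K.~Mehrotra and C.~Mohan, ``Temporally staggered sensors in multi-sensor target tracking systems,'' \emph{IEEE Trans. Aerosp. Electron. Syst.}, vol.~41, 2005.
\bibitem{Zhao} L.~Zhao, W.~Zhang, J.~Hu, A.~Abate and C.~J.~Tomlin, ``On the optimal solutions of the infinite-horizon linear sensor scheduling problem,'' \emph{IEEE Trans. Autom. Control}, vol.~59, 2014.
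\bibitem{Dance} C.~R.~Dance and T.~Silander, ``Optimal policies for observing time series and related restless bandit problems,'' \emph{J. Mach. Learn. Res.}, vol.~20, 2019.
\bibitem{LeNy} J.~Le~Ny, E.~Feron and M.~A.~Dahleh, ``Scheduling continuous-time Kalman filters,'' \emph{IEEE Trans. Autom. Control}, vol.~56, 2011.
\bibitem{Ahdab} M.~Al~Ahdab, J.~Leth and Z.-H.~Tan, ``Optimal sensor scheduling and selection for continuous-discrete Kalman filtering with auxiliary dynamics,'' in \emph{Proc. ICML}, 2025, arXiv:2507.11240.
\bibitem{Choe} H.~Choe and S.~Han, ``Scalable sensor scheduling for continuous-discrete Kalman filtering via information-form surrogate dynamics,'' arXiv:2604.21302, 2026.
\bibitem{Miltenburg} J.~Miltenburg, ``Level schedules for mixed-model assembly lines in just-in-time production systems,'' \emph{Management Science}, vol.~35, 1989.
\bibitem{Kunz} H.~Kunz, ``The one-dimensional classical electron gas,'' \emph{Ann. Phys.}, vol.~85, 1974.
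\bibitem{Hajek} B.~Hajek, ``Extremal splittings of point processes,'' \emph{Math. Oper. Res.}, vol.~10, 1985.
\bibitem{Conway} J.~H.~Conway and N.~J.~A.~Sloane, ``Voronoi regions of lattices, second moments of polytopes, and quantization,'' \emph{IEEE Trans. Inf. Theory}, vol.~28, 1982.
\bibitem{Topkis} D.~M.~Topkis, ``Minimizing a submodular function on a lattice,'' \emph{Oper. Res.}, vol.~26, 1978.
\bibitem{Muller} M.~A.~M\"uller and L.~Gr\"une, ``Economic model predictive control without terminal constraints for optimal periodic behavior,'' \emph{Automatica}, vol.~70, 2016.
\bibitem{Kwakernaak} H.~Kwakernaak and R.~Sivan, \emph{Linear Optimal Control Systems}. Wiley, 1972.
\end{thebibliography}

\end{document}
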